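# Proving the Inconsistency of Uncertainty Sampling for Deep Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty sampling works well with classical models but often disappoints with deep networks. Penzel et al. suggested that class overlap makes it inconsistent, and they supported this with a one-dimensional class-mean classifier. We prove inconsistency for deep ReLU networks that are retrained with weight decay after every label. Queries near the decision boundary drain the labeled set of signal until the optimal network is constant, and this collapse recurs forever. For slowly growing depth and general distributions, we obtain a sharp consistency criterion and the exact frequency of collapses. For every fixed depth of at least three and two overlapping Gaussians on a cube, we count the collapses even when the weight decay tends to zero. Finally, we show that an arbitrarily small overlap can turn a Bayes optimal network into one whose error stays close to 1/2. In all three settings, random sampling with the same networks is consistent.

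**Keywords:** Uncertainty sampling · Consistency · Deep active learning · Weight decay

## 1 Introduction

In many learning problems, labels are expensive while unlabeled inputs are plentiful. Active learning (AL) tries to save labels by letting the current classifier decide which input is annotated next. Its best-known strategy is uncertainty sampling [8], which asks for the input about which the classifier is least sure.

This strategy has a good record with linear models. With deep networks, careful comparisons often find little advantage over random sampling [3,10,11]. Penzel et al. [15] looked for the reason in the consistency of the learned decision boundary. They studied a one-dimensional classifier that thresholds at the midpoint of the two class means. They proved that the means merge, so that the boundary converges, and that the limit can be wrong if the classes overlap. What happens with an actual deep network remained open.

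We answer this question for ReLU networks trained with cross-entropy and weight decay. Our starting point is the merging of the class means, which says that the labeled set turns into almost pure noise. A linear model with a ridge penalty responds by shrinking its weights, but it becomes constant only if the two means coincide exactly. A deep network becomes constant as soon as the signal falls below a positive threshold. We call this a *collapse*. A collapsed network finds all inputs equally uncertain. It therefore receives random examples, recovers, and starts to drain the signal again.

Our main contribution is to prove that uncertainty sampling holds deep networks at this threshold, with three consequences.

- For slowly growing depth and general distributions, uncertainty sampling is consistent if the most uncertain examples carry more label information than the weight decay coefficient. If they carry less, a positive fraction of all networks is constant, and we determine this fraction (Theorem 1).
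- For every fixed depth $L\ge3$ and two overlapping Gaussians in any dimension, the number of collapses up to round $t$ is asymptotic to $t\lambda_t/\lambda_c$. Here $\lambda_t$ is the weight decay, which may vanish polynomially, and $\lambda_c$ is an explicit critical value (Theorem 2).
- The damage can be permanent. One rare ambiguous input can make the network forget a task that it had solved perfectly on the seed set, although no example is ever discarded (Theorem 3).

Sect. 3 defines the AL system. Sect. 4 derives the consistency criterion, and Sect. 5 treats fixed depth and vanishing weight decay.

## 2 Related Work

Most theory of uncertainty sampling concerns linear or convex models. Mussmann and Liang relate its data efficiency to the limiting error [12]. They also interpret it as preconditioned stochastic gradient descent on a smoothed zero-one loss [13]. Their argument uses convexity to ensure that one new label moves the model only slightly. Raj and Bach [16] and Liu and Li [9] obtain rates for streaming variants with gradient updates. For neural networks, Zhu and Nowak [20] analyze specially designed query rules, and Bu et al. [2] analyze two-layer networks on a feature-noise model.

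Several failures are known. Besides the result of Penzel et al. [15], there is the missed cluster effect, in which an unrepresentative seed set hides part of the input space [4,17]. Tifrea et al. [18] show that margin sampling can lose to random sampling for linear models in high dimension at small budgets. The failure studied here occurs in fixed dimension, with unlimited budgets and arbitrarily large seeds.

The effect of weight decay on a *fixed* training distribution is also known. Neyshabur et al. [14] relate the penalty to a power of the product of the layer norms. Ziyin et al. [21,22] show that deep linear networks jump to the trivial solution at a critical weight decay, and [23] discusses this transition for homogeneous networks. Timor et al. [19] and Jacot [6] describe the low-rank bias at large depth. We use these ideas, as well as Jacot's normalization of the penalty by the depth.

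Our result is that uncertainty sampling moves the training set to the transition from any small weight decay and keeps it there. We know of no earlier analysis of the long-run behavior of uncertainty sampling with fully retrained deep networks.

## 3 Problem Setting

Let $X$ have law $P$ on $\mathcal X=[-1,1]^d$, let $Y\in\{0,1\}$, and let $\eta(x)=\Pr(Y=1\mid X=x)$. The *overlap* is
$$\xi=2\,\mathbb E\min\{\eta(X),1-\eta(X)\}.$$
For equally likely classes, this is the overlap used in [15]. The Bayes error is $\xi/2$. A function $f$ predicts class 1 where $f>0$. We call a run of the AL system *consistent* if the errors of its classifiers converge to $\xi/2$.

A network of depth $L$ is a function
$$f_\theta(x)=W_L\big(\cdots(W_2(W_1x+b_1)_++b_2)_+\cdots\big)_++b_L .$$
Let $\sigma$ be the logistic function and $\ell(u,y)=\log(1+e^u)-yu$. The system starts with a seed set of $m$ examples in which both labels occur. In round $t\ge m$ it has $t$ examples and computes a global minimizer $f_t$ of
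$$\sum_{i\le t}\ell(f_\theta(X_i),Y_i)+\frac{\Lambda_t}{L}\sum_{l=1}^L\|W_l\|_F^2,\qquad \Lambda_t=t\lambda_t. \tag{1}$$
Thus $\lambda_t$ is the weight decay relative to the average loss. Any measurable choice among minimizers is allowed.

With two classes, least confidence, margin and entropy all rank inputs by $|f_t|$. The system draws a fresh pool of $N$ candidates from $P$ and queries one with the smallest $|f_t|$, breaking ties uniformly. The label is drawn according to $\eta$. The case $N=1$ is random sampling.

The case $N=\infty$ corresponds to the unlimited pool of [15]. Here the query is drawn from any weak limit point, as $\varepsilon\downarrow0$, of $P$ conditioned on $|f_t|\le\min_{\operatorname{supp}P}|f_t|+\varepsilon$.

We write $Q_i$ for the conditional law of $X_i$ given the past, and put $Q_i=P$ for $i\le m$. Round $t$ is *collapsed* if $f_t$ is constant. In that case $Q_{t+1}=P$ for every $N$. Let $\kappa_t$ be the number of collapsed rounds before round $t$, and let $\bar Y_t$ be the mean of the first $t$ labels.

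We need some standard facts about (1). Put
$$q=2/L,\qquad \Pi(\theta)=\prod_l\|W_l\|_F,$$
and let $\Pi_t$ be the value of $\Pi$ in round $t$.

**Lemma 1.**

(a) *The function $f_\theta$ is $\Pi(\theta)$-Lipschitz, and $\frac1L\sum_l\|W_l\|_F^2\ge\Pi(\theta)^q$. A minimizer of (1) also minimizes $\sum_i\ell(f_\theta(X_i),Y_i)+\Lambda_t\Pi(\theta)^q$. It is constant if and only if $\Pi_t=0$.*

(b) *On $\mathcal X$, every affine function $w\cdot x+b$ is a network with $\Pi=|w|$. A network with one hidden layer can be extended to any greater depth without changing $\Pi$.*

(c) *Fix the architecture, and let $\mathcal F_B$ consist of the network functions with $\Pi\le B$ and $\|f\|_\infty\le B$. Each of them has a representation with $\|W_l\|_F=\Pi^{1/L}$ for all $l$ and uniformly bounded biases. For $\epsilon\le B$, the class has an $\epsilon$-net in the supremum norm of size at most $(CB/\epsilon)^C$.*

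(d) *If $c\le\bar Y_t\le1-c$, then $\|f_t\|_\infty\le\log(1/c)+2\sqrt d\,\Pi_t$.*

*Proof.* (a) The ReLU is 1-Lipschitz, and the inequality is that of the arithmetic and geometric means. If $\Pi>0$, positive homogeneity lets us equalize the layer norms without changing $f_\theta$ or $\Pi$. Constant functions need no weights.

(b) Pass the value through one neuron per layer. A large bias keeps this neuron active and is subtracted in the next layer.

(c) Equalize the norms and go through the hidden layers in order. If a pre-activation is negative on all of $\mathcal X$, raise its bias until its maximum is zero. If it is positive on all of $\mathcal X$, lower its bias until its minimum is zero, and compensate in the next layer. Every hidden pre-activation now has a zero, so the biases are bounded. The map $\theta\mapsto f_\theta$ is Lipschitz on bounded sets, and $\mathcal F_B=B\mathcal F_1$. This gives the net.

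(d) Optimality of $b_L$ gives $\frac1t\sum_i\sigma(f_t(X_i))=\bar Y_t$. Hence $\sigma(f_t)$ takes the value $\bar Y_t$ somewhere in $\mathcal X$. □

Since both labels occur, $\Pi$ and $\|f_\theta\|_\infty$ are bounded on sublevel sets of (1). By (c), minimizers therefore exist.

## 4 Theoretical Investigation of the Collapse

### 4.1 The Decision Boundary Cannot Converge

The main theorem of [15] states that the decision boundary converges. With constant weight decay, one hidden layer already rules this out. The following observation needs no assumption on the labels and also covers local minimizers.

**Proposition 1.** *Let $L\ge2$ and $\lambda_t=\lambda>0$. Let $f_t$ be a nonconstant local minimizer of (1) with nonempty zero set $M_t\subset\mathcal X$. Then*
$$\frac1t\sum_{i\le t}\operatorname{dist}(X_i,M_t)\ge(q\lambda)^{L/2}.$$
*If this situation holds and $X_{t+1}\in M_t$ for all large $t$, then $M_t$ does not converge in Hausdorff distance.*

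*Proof.* Let $R=\frac1L\sum_l\|W_l\|_F^2>0$, and let $\Delta$ be the average distance. Replacing $(W_l,b_l)$ by $(cW_l,c^lb_l)$ multiplies $f_t$ by $c^L$. Differentiating (1) at $c=1$ gives the usual homogeneity identity
$$q\lambda R=\frac1t\sum_i\big(Y_i-\sigma(f_t(X_i))\big)f_t(X_i).$$
Each summand is at most $\min\{1,|f_t(X_i)|\}$. Hence $q\lambda R\le1$ and $q\lambda R\le R^{L/2}\Delta$, which together give the bound. If $M_t$ converged, then $\operatorname{dist}(X_i,M_t)\le d_H(M_{i-1},M_t)$ would imply $\Delta\to0$. □

For $L=1$, the same calculation only gives $\Delta\ge2\lambda\|W_1\|_F$. A linear model can satisfy this by shrinking its weights.

### 4.2 A Sharp Criterion for Consistency

For a law $\mu$ on $\mathcal X$, define
$$I(\mu)=H\Big(\int\eta\,d\mu\Big)-\int H(\eta)\,d\mu,$$
where $H$ is the binary entropy in nats. This is the mutual information between an input drawn from $\mu$ and its label. Let $P_N$ be the law of the truly most uncertain of $N$ candidates, that is, the one with the smallest $|\eta-\frac12|$.

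**Theorem 1.** *Let $N<\infty$, let the seed be arbitrary, and let $\lambda_t=\lambda$ with $0<\lambda<I(P)$. Assume that the law of $|\eta(X)-\frac12|$ has no atoms. Let the depth satisfy $L_t\to\infty$ and $L_t=o(\log t)$. Let the width of the first hidden layer tend to infinity, the other widths being arbitrary. Then the following holds almost surely.*

(i) *Along the rounds that are not collapsed, $\sigma(f_t)\to\eta$ in $L^1(P)$, and the error tends to the Bayes error.*

(ii) *If $I(P_N)>\lambda$, only finitely many rounds are collapsed, and the run is consistent. This includes random sampling.*

(iii) *If $I(P_N)<\lambda$, then $\kappa_t/t$ converges to the unique $c_*\in(0,1)$ with*
$$I\big(c_*P+(1-c_*)P_N\big)=\lambda.$$
*The run is then inconsistent, unless a constant classifier is Bayes optimal.*

*Proof.* Put $\mu_t=\frac1t\sum_{i\le t}Q_i$. A query lies in a set $A$ if all candidates do, and only if some candidate does. Therefore
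$$P(A)^N\le\mu_t(A)\le N\,P(A)\quad\text{for all measurable }A. \tag{2}$$

*Step 1: A uniform law of large numbers.* The martingale strong law gives $\bar Y_t-\int\eta\,d\mu_t\to0$. By (2) and $I(P)>0$, the integral stays away from 0 and 1. Comparison with the zero network gives $\Pi_t\le B_t:=\lambda^{-L_t/2}$, where $B_t\to\infty$ and $B_t=t^{o(1)}$. By Lemma 1, $f_t$ eventually lies in the class of $B_t$-Lipschitz functions bounded by $CB_t$.

For fixed $\epsilon$, rounding on a grid gives an $\epsilon$-net of this class of size $\exp(t^{o(1)})$. For one function, Azuma's inequality bounds the probability of an $\epsilon$-deviation of the average loss by $2\exp(-ct\epsilon^2/B_t^2)$. The seed contributes $O(mB_t/t)$. By Borel–Cantelli, uniformly over the class,
$$\frac1t\sum_{i\le t}\ell(f(X_i),Y_i)=\int H(\eta)\,d\mu_t+D_t(f)+o(1).$$
Here $D_t(f)=\int\operatorname{kl}(\eta,\sigma(f))\,d\mu_t$, and $\operatorname{kl}$ is the Bernoulli relative entropy.

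*Step 2: Two competitors.* The minimum of $D_t$ over constants is $I(\mu_t)$, and it is attained at a bounded constant.

For every $\epsilon>0$, there is also a network $g$ with one hidden layer and $\int\operatorname{kl}(\eta,\sigma(g))\,dP\le\epsilon/N$. To find it, truncate the true logit, approximate the result in $L^1(P)$ by a continuous function, and use that such networks are dense in $C(\mathcal X)$ [7]. By (2), $D_t(g)\le\epsilon$. By Lemma 1(b), $g$ is eventually available, and its penalty $\lambda\Pi^{2/L_t}$ is at most $\lambda+o(1)$. Consequently
$$D_t(f_t)+\lambda\Pi_t^{2/L_t}\le\min\{\lambda,I(\mu_t)\}+o(1). \tag{3}$$
In collapsed rounds, (3) gives $I(\mu_t)\le\lambda+o(1)$.

In all other rounds, comparison with the constant $f_t(0)$ gives $\lambda\Pi_t^{2/L_t}\le\sqrt d\,\Pi_t$. So $\Pi_t$ is bounded below, and $\Pi_t^{2/L_t}\ge1-o(1)$. Now (3) gives $I(\mu_t)\ge\lambda-o(1)$ and $D_t(f_t)\to0$. Pinsker's inequality and (2) yield $\sigma(f_t)\to\eta$ in $P$-probability, hence in $L^1(P)$. The excess error is at most twice this $L^1$ distance, which proves (i).

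*Step 3: The frequency.* The values of $|\eta-\frac12|$ at the $N$ candidates are almost surely distinct. By (i), $Q_{t+1}\to P_N$ in total variation along the rounds that are not collapsed. In collapsed rounds, $Q_{t+1}=P$. Thus
$$I(\mu_t)=\iota(\kappa_t/t)+o(1),\qquad \iota(c)=I\big(cP+(1-c)P_N\big).$$
The function $\iota$ is continuous and concave, and $\iota(1)>\lambda$. If $\iota(0)>\lambda$, then $\min\iota>\lambda$, and Step 2 gives (ii).

If $\iota(0)<\lambda$, there is a point $c_*$ with $\iota<\lambda$ on $[0,c_*)$ and $\iota>\lambda$ on $(c_*,1]$. Fix $\epsilon>0$. By Step 2, every late round with $\kappa_t/t\le c_*-\epsilon$ is collapsed, and no late round with $\kappa_t/t\ge c_*+\epsilon$ is. Since $\kappa_t/t$ changes by at most $1/t$ per round, (iii) follows. □

The criterion shows how overlap and pool size interact. We have $I(P_N)\le4\int(\eta-\frac12)^2\,dP_N$. This tends to zero whenever $\frac12$ lies in the essential range of $\eta$, so every sufficiently large pool then causes collapses. If $P(|\eta-\frac12|\le u)\ge au$ for $0\le u\le\frac12$, then
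$$I(P_N)\le4\int_0^\infty 2u\,e^{-aNu}\,du=\frac{8}{(aN)^2},$$
and a pool of order $\lambda^{-1/2}$ suffices.

For equally likely classes, $c_*$ then tends to $\lambda/I(P)$ as $N\to\infty$. Since $H(\eta)\ge2\log2\cdot\min\{\eta,1-\eta\}$, we have $I(P)\le(1-\xi)\log2$. Large overlap therefore forces frequent collapses.

## 5 Inconsistency at Fixed Depth

Theorem 1 suggests two remedies: keep the network shallow, or let the weight decay tend to zero. We now show that three layers suffice for collapse, even when the weight decay vanishes. Throughout this section, the architecture is fixed, $L\ge3$, and the seed consists of $m$ independent random examples.

### 5.1 Two Overlapping Gaussians

Write $x=(s,z)$, where $z$ is the last coordinate. Assume that $P$ has a positive Lipschitz density $p$ that is even in $z$, and that $\eta(x)=\sigma(\beta z)$ with $\beta>0$. This covers two equally likely isotropic Gaussians with a common variance and opposite means on the $z$-axis, restricted to the cube. It is the scenario of [15] in any dimension. Define
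$$\Gamma(r)=\log2-\mathbb E\,\ell(rZ,Y),\qquad \lambda_c=\max_{r>0}\frac{\Gamma(r)}{r^q}.$$
The function $\Gamma$ is largest at $\beta$, and $\Gamma(r)\le r$. Since $q<1$, the maximum is attained on a compact set $\mathcal R\subset(0,\beta]$.

Fix $0<\lambda<\lambda_c$ and $1/L<\alpha<1$. We call a schedule $(\lambda_t)_{t\ge m}$ *admissible* if $\lambda_m=\lambda$, $\lambda_t$ is nonincreasing, $\Lambda_t$ is nondecreasing, and $\Lambda_t\ge t^\alpha$. For suitable $\alpha$ and large $m$, this includes $\lambda_t=\lambda(m/t)^a$ for every $0\le a<1-1/L$.

**Theorem 2.** *Let $N=\infty$. For all sufficiently large $m$ and every admissible schedule, the following holds with probability at least $1-1/m$.*

(i) *The number of collapses satisfies $\kappa_t/(t\lambda_t)\to1/\lambda_c$.*

(ii) *Along the other rounds, $\min_{r\in\mathcal R}\|f_t-rz\|_\infty\to0$.*

*In particular, the errors have exactly the two limit points $\xi/2$ and $1/2$. For $N=1$, the run is consistent with probability at least $1-1/m$.*

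To interpret this, let $n_t=m+\kappa_t$ be the number of examples drawn from $P$. We call the other examples *boundary queries*, and we will see that they are almost pure noise. The effective weight decay is therefore $\Lambda_t/n_t$. It converges to $\lambda_c$, regardless of the seed size and the schedule.

The main difficulty is that a network with a slightly wrong boundary makes informative queries, which might prevent the collapse. Since (1) is not convex, we cannot argue that one label changes the network only slightly. We show instead that each new boundary is displaced against the sum of all earlier displacements.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the distribution, the architecture, $\lambda$ and $\alpha$. Terms $o(1)$ tend to zero as $t\to\infty$, uniformly in $m$ and the schedule. They are therefore small for all $t\ge m$ once $m$ is large.

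The expected value of $\log2-\ell(u,Y)$ at an input $(s,z)$ is
$$\psi(u,z)=\big(\sigma(\beta z)-\tfrac12\big)u-\log\cosh(u/2).$$
We define the gain, its predictable version, and a variance term by
$$G_t(f)=\sum_{i\le t}\big(\log2-\ell(f(X_i),Y_i)\big),\qquad \bar G_t(f)=\sum_{i\le t}\int\psi(f,z)\,dQ_i,\qquad V_t(f)=\sum_{i\le t}\int f^2\,dQ_i.$$
The trained network maximizes $G_t-\Lambda_t\Pi^q$.

**Lemma 2.** *There is a constant $B\ge\beta+1+\sqrt d$ such that, for large $m$ and any query rule, the following holds with probability at least $1-1/m$. For all $t\ge m$, we have $\Pi_t\le\beta+1$ and $f_t\in\mathcal F_B$, and all $f,g\in\mathcal F_B$ satisfy*
$$\big|(G_t-\bar G_t)(f)-(G_t-\bar G_t)(g)\big|\le C\sqrt{V_t(f-g)\log t}+C\log t, \tag{4}$$
$$\Big|\sum_{i\le t}(Y_i-\tfrac12)g(X_i)\Big|\le C\sum_{i\le t}\int|z|\,dQ_i+C\sqrt{t\log t}. \tag{5}$$

*Proof.* It suffices to bound the failure probability at time $t$ by $t^{-3}$. Since $\eta$ stays away from 0 and 1, so does $\bar Y_t$, except with probability $e^{-ct}$. Comparison with the zero network gives $\Pi_t\le t^{L/2}$. By Lemma 1, $f_t$ thus lies in a deterministic class that has a $1/t$-net of size $t^C$.

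For fixed $f$, the likelihood ratio $\exp(G_t(f)-G_t(\beta z))$ has mean one. Markov's inequality and a union bound give $G_t(f_t)\le G_t(\beta z)+C\log t$. Optimality then gives $\Pi_t^q\le\beta^q+C\log t/\Lambda_t$, so $\Pi_t\le\beta+1$. Lemma 1(d) provides $B$.

For (4) we use Freedman's inequality [5]. If martingale differences are bounded by $b$, then the probability that their sum exceeds $x$ while the sum of their conditional variances is at most $v$ is at most $\exp(-x^2/(2v+2bx))$. Here $b=4B$. The variances sum to at most $V_t(f-g)\le4B^2t$, because $\ell$ is 1-Lipschitz. A union bound over dyadic $v\ge1$ and over pairs from a $1/t$-net of $\mathcal F_B$ gives (4). The same net, Azuma's inequality and $|\eta-\frac12|\le\beta|z|/4$ give (5). □

From now on we work on this event. For $0\le r\le\beta$, put $a_r(z)=\sigma(\beta z)-\sigma(rz)$. This function is odd, and it is nonnegative for $z\ge0$. Strong concavity of $\psi$ gives
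$$\psi(u,z)-\psi(rz,z)\le a_r(z)(u-rz)-c(u-rz)^2\qquad(|u|\le B). \tag{6}$$
Let $\mathcal G(f)=\int\psi(f,z)\,dP$, so that $\mathcal G(rz)=\Gamma(r)$. Write $\|\cdot\|_P$ for the norm of $L^2(P)$.

**Lemma 3.** *Let $f$ be $r$-Lipschitz with $\|f\|_\infty\le B$, and let $r'=\min\{r,\beta\}$. Then*
$$\mathcal G(f)\le\Gamma(r')-c\|f-r'z\|_P^2\qquad\text{and}\qquad\mathcal G(f)\le r-c\|f\|_P^2.$$

*Proof.* Apply (6) with $r'$. If $r'=\beta$, the linear term vanishes. Otherwise $g=f-rz$ is nonincreasing in $z$, so $a_r(z)g(s,z)\le a_r(z)g(s,0)$. The right side has integral zero by symmetry. For the second bound, apply (6) with slope zero, and use symmetry together with $|f(s,z)-f(s,0)|\le r$. □

The next lemma describes the trained network as long as the boundary queries carry little signal. Put
$$\nu_t=\frac{n_t}{\Lambda_t},\qquad S_t=\sum_{\text{boundary queries }i\le t}\int z^2\,dQ_i,$$
and fix $\gamma>0$ with $2\gamma<\alpha-1/L$.

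**Lemma 4.** *There are constants $0<r_0<r_1<\beta$ with the following property. Suppose that $t$ is large and*
$$\nu_t\le1/\lambda,\qquad S_t\le t^{2\gamma}. \tag{7}$$
*If round $t$ is collapsed, then $\nu_t\le1/\lambda_c+o(1)$. Otherwise $r=\Pi_t$ lies in $[r_0,r_1]$, and*
$$\nu_t\Gamma(r)\ge r^q-o(1),\qquad \nu_t\ge1/\lambda_c-o(1),\qquad\|f_t-rz\|_\infty=o(1).$$

*Proof.* We drop the index $t$ from $n,\nu,\Lambda$, and put $r=\Pi_t$ and $U=t^{2\gamma}$. Then $t^{1/L}U=o(\Lambda)$ and $\sqrt{n\log t}=o(\Lambda)$.

By (6), $\psi(u,z)\le Cz^2-cu^2$ for $|u|\le B$. We apply this to the boundary queries and use (4) with $g=0$. The negative quadratic term absorbs their share of the variance term. Hence
$$G_t(f)\le n\mathcal G(f)+C\sqrt{n\log t}\,\|f\|_P+CU\qquad(f\in\mathcal F_B). \tag{8}$$
For $0\le v\le\beta$, we have $\psi(vz,z)\ge0$ and $V_t(vz)\le\beta^2(n+U)$. So (4) also gives $G_t(vz)\ge n\Gamma(v)-o(\Lambda)$. Let
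$$F(v)=\nu\,\Gamma(\min\{v,\beta\})-v^q,$$
whose maximum over $v\ge0$ is attained in $[0,\beta]$. Optimality of $f_t$ and Lemma 3 now yield
$$F(r)-c\nu\|f_t-\min\{r,\beta\}z\|_P^2\ge\max F-o(1). \tag{9}$$

*Case 1: $r=0$.* Then $\max F\le o(1)$. For $v\in\mathcal R$ we have $F(v)=v^q(\nu\lambda_c-1)$, which proves the first claim.

*Case 2: $r>0$.* We bound the penalty in two ways. Comparison with the zero network, (8) and the second bound of Lemma 3 give
$$\Lambda r^q\le nr+CU.$$
Next we compare with the constant $\sigma^{-1}(\bar Y_t)$. Convexity of $\ell$ gives
$$\Lambda r^q\le r\sum_i(Y_i-\bar Y_t)g(X_i),\qquad g=\frac{f_t-f_t(0)}{r}\in\mathcal F_B.$$
We apply (5) to $g$ and to the constant 1. Since $\sum_i\int|z|\,dQ_i\le n+\sqrt{tU}$, we get $\Lambda r^q\le Cr(n+\sqrt{tU})$. Combining both bounds with $\min\{a,b\}\le a^{1-q}b^q$ gives
$$\Lambda r^q\le Cnr+C\min\{U,r\sqrt{tU}\}\le Cnr+Cr^qt^{1/L}U.$$
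Thus $1\le Cr^{1-q}+o(1)$. Because $q<1$, it follows that $r\ge r_0$.

Since $\Gamma'(\beta)=0$ and $\nu\le1/\lambda$, there is a constant $r_2\in(0,\beta)$ with $F'\le-c$ on $[r_2,\beta+1]$. By (9), $r\le r_1:=(r_2+\beta)/2$.

Finally, $\max F\ge0$, so (9) gives $\nu\Gamma(r)\ge r^q-o(1)$. With $\Gamma(r)\le\lambda_cr^q$, this yields the lower bound on $\nu$. Then (9) gives $\|f_t-rz\|_P=o(1)$. The convergence is uniform, because the functions are uniformly Lipschitz and $p$ is bounded below. □

Uniform closeness alone would allow flat pieces near the boundary, which would attract the queries. We exclude them using the fact that $\Pi_t$ equals the slope of the nearby linear function. Let $\pi$ be the law on the $s$-coordinates with density proportional to $p(s,0)$. For $d=1$, it is a point mass.

**Lemma 5.** *For every sufficiently small $\delta>0$, there is $\epsilon>0$ such that the following holds. Let $\Pi(\theta)=r>0$ and $\|f_\theta-rz\|_\infty\le\epsilon r$. Then the query made with $f_\theta$ has the form $(s,h(s))$, where $s$ has a density $\omega$ with respect to $\pi$, and*
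$$|h|\le\delta,\qquad|\omega-1|\le C\delta\le\tfrac12,\qquad h(s)=-(1+O(\delta))\,\frac{f_\theta(s,0)}{r}. \tag{10}$$

*Proof.* By scaling, let $r=1$. We first show that, for small $\epsilon$, all difference quotients of $f_\theta$ in the direction $z$ lie in $[1-\delta,1]$ on the slab $|z|\le\frac12$. Suppose this fails for a sequence of networks converging uniformly to $z$. By Lemma 1(c), we may assume that their parameters converge and that all $\|W_l\|_F=1$. The limit network computes $z$.

Take two points that differ only in $z$. The limit network preserves their distance. Each of its affine maps and ReLU layers is 1-Lipschitz, so each preserves that distance. An equality $|W_lv|=|v|\ne0$ with $\|W_l\|_F=1$ forces all rows of $W_l$ to be parallel to $v$. A hidden neuron with a nonzero row therefore has different pre-activations at the two points. Both are nonnegative, since the ReLU preserves their difference.

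Along every segment in direction $z$, this pre-activation is thus strictly monotone and nonnegative. Hence it is positive for $|z|<1$, and by compactness it is bounded away from zero on the slab. Late in our sequence, these neurons are active on the whole slab, while the rows of all other hidden neurons tend to zero.

Every difference quotient equals $W_LE_{L-1}W_{L-1}\cdots E_1W_1e_d$. Here the $E_l$ are diagonal with entries in $[0,1]$, equal to 1 at neurons that are active at both points. The quotients on the slab therefore converge uniformly to that of the limit network, which is 1. This is a contradiction.

Now take $\epsilon\le\delta\le\frac14$. Outside the slab, $|f_\theta|\ge\frac14$. The zero set is thus a graph $z=h(s)$ satisfying the first and third statements in (10). For small $\varepsilon$, each section $\{z:|f_\theta(s,z)|\le\varepsilon\}$ is an interval around $h(s)$ of length $2\varepsilon(1+O(\delta))$. On it, $p=(1+O(\delta))\,p(s,0)$. This gives the bounds on the marginal of $s$, and they pass to weak limits. □

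*Proof of Theorem 2.* We fix $\delta$ below and then take $m$ large. We prove (7) by induction. It holds for $t=m$. Assume that it holds up to round $t$.

If round $t$ is collapsed, then $S_{t+1}=S_t$, and Lemma 4 gives $\nu_{t+1}\le1/\lambda_c+o(1)\le1/\lambda$. So suppose that it is not collapsed. Then $\nu_{t+1}\le\nu_t$, and it remains to bound $S_{t+1}$.

By Lemmas 4 and 5, the $k$ earlier boundary queries are described by pairs $(h_j,\omega_j)$ as in (10). The same holds for the new query, whose pair we call $(h,\omega)=(h_{k+1},\omega_{k+1})$. With the norm and inner product of $L^2(\pi)$, put
$$A_k=\sum_{j\le k}\omega_jh_j,\qquad T_k=\sum_{j\le k}\|h_j\|^2.$$
Then $S_{t+1}\le2T_{k+1}$. The case $k=0$ is immediate, so let $k\ge1$.

*Step 1: The new displacement opposes $A_k$.* Put $r=\Pi_t$, $g=f_t-rz$ and $g_0(s)=f_t(s,0)$. Since $f_t$ is $r$-Lipschitz, the difference $e=g_0-g$ satisfies $ez\ge0$ and $|e|\le2r|z|$. Since $r\le r_1<\beta$, we have $|a_r(z)|\ge c|z|$. It follows that $a_re\ge ce^2$. Using $g_0^2\le2g^2+2e^2$ in (6), we obtain
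$$\psi(f_t,z)-\psi(rz,z)\le a_r(z)g_0-c\,(g^2+g_0^2).$$
We use this bound for the boundary queries and Lemma 3 for the other examples. This gives
$$\bar G_t(f_t)-\bar G_t(rz)\le\sum_{j\le k}\langle\omega_j\,a_r(h_j),g_0\rangle-ck\|g_0\|^2-cV_t(g).$$
The networks $f_t$ and $rz$ have the same penalty, so $G_t(f_t)\ge G_t(rz)$. By (4),
$$ck\|g_0\|^2\le\sum_{j\le k}\langle\omega_j\,a_r(h_j),g_0\rangle+C\log t.$$
Now $a_r(z)=\frac{\beta-r}{4}z+O(|z|^3)$ and $|h_j|\le\delta$. The sum is therefore at most $\frac{\beta-r}{4}\langle A_k,g_0\rangle+C\delta^2\sqrt{kT_k}\,\|g_0\|$. By Young's inequality,
$$\langle A_k,g_0\rangle\ge ck\|g_0\|^2-C\delta^4T_k-C\log t.$$
By (10), $\omega h=-g_0/r+O(\delta|g_0|)$ and $\|h\|\le C\|g_0\|$. We apply Young's inequality to the error term $C\delta\|A_k\|\|g_0\|$ and find
$$\langle A_k,\omega h\rangle\le-c_1k\|h\|^2+C\delta^2\Big(T_k+\frac{\|A_k\|^2}{k}\Big)+C\log t. \tag{11}$$
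The constants $c_1>0$ and $C$ do not depend on $\delta$.

*Step 2: A potential.* We expand a squared norm, as in Blackwell's approachability argument [1]. Let
$$\Phi_k=\frac{\|A_k\|^2}{k}+c_1T_k.$$
Insert (11) into $\|A_{k+1}\|^2=\|A_k\|^2+2\langle A_k,\omega h\rangle+\|\omega h\|^2$. Since $2k\ge k+1$, the negative term pays for the increase of $T_k$. Hence
$$\Phi_{k+1}\le\Big(1+\frac{C\delta^2}{k}\Big)\Phi_k+\frac{C\log t}{k}.$$
Choose $\delta$ with $C\delta^2\le\gamma$. The same recursion holds at all earlier boundary queries, with a smaller logarithm. So $\Phi_j+C\gamma^{-1}\log t$ grows by a factor of at most $1+\gamma/j$ in step $j$. As $\Phi_1\le C$, we conclude for large $m$ that
$$S_{t+1}\le C\,\Phi_{k+1}\le Ct^\gamma\log t\le t^{2\gamma}.$$
This completes the induction.

*Step 3: The limits.* The count $n_t$ grows only after collapsed rounds, in which $\nu_t\le1/\lambda_c+o(1)$. Since $\Lambda_t$ increases to infinity, $\limsup\nu_t\le1/\lambda_c$. In particular, infinitely many rounds are not collapsed, because otherwise $\liminf\nu_t\ge1/\lambda$.

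Let $t'\le t$ be the last such round. Then $n_t\ge n_{t'}+t-t'-1$ and $\Lambda_t-\Lambda_{t'}\le\lambda(t-t')$. By Lemma 4,
$$n_t\ge(1-o(1))\frac{\Lambda_{t'}}{\lambda_c}+\frac{\Lambda_t-\Lambda_{t'}}{\lambda}-1\ge(1-o(1))\frac{\Lambda_t}{\lambda_c}.$$
Thus $\nu_t\to1/\lambda_c$, which is (i). Lemma 4 now gives $\Gamma(\Pi_t)/\Pi_t^q\to\lambda_c$ along the rounds that are not collapsed. This proves (ii).

*Step 4: Random sampling.* For $N=1$, (4) gives $G_t/t\to\mathcal G$ uniformly on $\mathcal F_B$. With $r'=\min\{\Pi_t,\beta\}$, optimality and Lemma 3 give
$$\Gamma(r')-\lambda_t(r')^q-c\|f_t-r'z\|_P^2\ge\max_{0\le v\le\beta}\big(\Gamma(v)-\lambda_tv^q\big)-o(1).$$
The maximum is bounded away from zero, because $\lambda_t\le\lambda<\lambda_c$. Hence $r'$ is bounded below and $\|f_t-r'z\|_P\to0$. The error therefore tends to the Bayes error. □

### 5.2 Permanent Forgetting Given a Small Overlap

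In Theorem 2, the critical networks still have the correct boundary, and collapses become rare if $\lambda_t\to0$. For other distributions, the critical networks are themselves wrong.

Consider the three inputs $x_0=(1,0)$ and $x_\pm=(0,\pm\tau)$ in $[-1,1]^2$. The input $x_+$ always has label 1, and $x_-$ always has label 0. Their probabilities satisfy $\frac23p_+\le p_-<p_+$. The input $x_0$ has probability $\xi=1-p_+-p_-$ and a fair random label. The overlap is then exactly $\xi$.

**Theorem 3.** *Fix any schedule for which $\lambda_t\to0$ and $\Lambda_t$ increases to infinity. Let $N=\infty$ and $\xi>0$, and let $\tau>0$ be small enough in terms of $L$ and $p_\pm$. With probability tending to one as $m\to\infty$, the first network $f_m$ has the Bayes error $\xi/2$, while every sufficiently late $f_t$ has error at least $\xi/2+p_-$.*

*If instead $N=1$ or $\xi=0$, then with probability tending to one, every $f_t$ has the Bayes error.*

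By the choice of $\xi$ and $p_\pm$, the initial error can be arbitrarily close to 0 and the lower bound on the final error arbitrarily close to $1/2$.

*Proof.* Here $o(1)$ refers to $m\to\infty$, uniformly in $t\ge m$. Let $u_0,u_\pm$ be the values of $f_t$ at the three inputs, and let $k_0,k_\pm$ be their counts. Put $\nu=n_t/\Lambda_t$ as before.

Let $\xi>0$. Generate in advance the successive draws from $P$ and the successive labels of $x_0$. By the strong law, with probability tending to one, all relative frequencies in these two sequences are within $o(1)$ of their limits after $\xi m/2$ terms. We work on this event.

*Step 1: Every round that is not collapsed queries $x_0$.* Assume this for all rounds before $t$. Then $k_\pm=(p_\pm+o(1))n_t$ and $k_0\ge\xi t/2$.

The affine function with values $0$ at $x_0$ and $\pm\log(1/\lambda_t)$ at $x_\pm$ has objective $k_0\log2+o(t)$. The loss of $f_t$ at $x_0$ alone is at least $k_0\big(\log2+\log\cosh(u_0/2)-o(1)|u_0|\big)$. Hence $u_0=o(1)$.

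Put $\varphi(w)=\log2-\log(1+e^{-w})$. This function is increasing and 1-Lipschitz, with $\varphi(0)=0$ and $\varphi(w)\le\min\{w/2,1\}$. Compare $f_t$ with the affine function that has value $u_0$ at $x_0$ and values $u_0+u\pm v$ at $x_\pm$. For all real $u,v$, we get
$$\frac{k_+\varphi(u_+)+k_-\varphi(-u_-)}{\Lambda_t}-\Pi_t^q\ \ge\ \frac{k_+\varphi(v+u+u_0)+k_-\varphi(v-u-u_0)}{\Lambda_t}-\Big(u^2+\frac{v^2}{\tau^2}\Big)^{q/2}. \tag{12}$$
The choice $u=v=0$, together with $|u_\pm-u_0|\le2\Pi_t$, gives
$$\Pi_t^q\le2\nu\min\{\Pi_t,1\}. \tag{13}$$

Suppose that the claim fails for arbitrarily large $m$. In the first failing rounds, $\Pi_t>0$ and $\min|u_\pm|\le|u_0|\to0$. If $\nu\to\infty$ along a subsequence, divide (12) by $\nu$ and take $u=0$ and $v$ arbitrarily large. This forces $u_+\to\infty$ and $u_-\to-\infty$, a contradiction.

So $\nu$ is bounded. By (13), we can pass to finite limits $\nu>0$, $\Pi>0$ and $u_\pm$. One of the two numbers $u_+,-u_-$ is zero. Call the other one $w$. Let $p'$ and $p''$ be the probabilities of the inputs with the values $0$ and $w$, respectively, so that $p'\ge\frac23p''$.

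Inequality (12) with $u=v=0$ gives $\nu p''\varphi(w)\ge\Pi^q>0$, so $w>0$. The Lipschitz bound gives $w\le2\tau\Pi$. Inequality (12) with $u=0$ and $v=w$ now gives
$$\nu p'\varphi(w)\le(w/\tau)^q-\Pi^q\le(2^q-1)\Pi^q\le(2^q-1)\,\nu p''\varphi(w).$$
This is impossible, because $2^q-1\le2^{2/3}-1<\frac23$.

*Step 2: The task is forgotten.* Since $p_+>p_-$, there is $u>0$ with $b:=p_+\varphi(u)+p_-\varphi(-u)>0$. Put $K=2u^q/b$, which does not depend on $\tau$. In a collapsed round, (12) with this $u$ and $v=0$ gives $\nu\le K$. Hence $n_t\le\max\{m,K\Lambda_t+1\}$, and $\nu\le2K$ in all late rounds.

Suppose that such a round classifies both $x_+$ and $x_-$ correctly. Then $\Pi_t>0$, and (13) bounds $\Pi_t$ below by a constant. Also $|u_\pm|\le2\tau\Pi_t$. Inequality (12) with $u=v=0$ yields
$$\Pi_t^q\le2K\big(\min\{\tau\Pi_t,1\}+|u_0|\big)\le2K\tau^q\,\Pi_t^q+o(1).$$
For $2K\tau^q\le\frac12$ and large $m$, this is a contradiction.

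*Step 3: The consistent cases.* In round $m$, and in every round of random sampling, $\nu=1/\lambda_t$ is large. As shown in Step 1, both $x_\pm$ are then classified correctly.

Finally let $\xi=0$. With probability tending to one, the seed satisfies $k_\pm\ge t/4$. Whenever this holds, comparison with the affine function with values $\pm\log(1/\lambda_t)$ shows that $f_t$ has loss $o(t)$. Thus $u_+>0>u_-$. Optimality of the output bias gives $k_+\sigma(-u_+)=k_-\sigma(u_-)$. So an input with the smaller count has the smaller $|f_t|$ and is queried next. This preserves $k_\pm\ge t/4$. □

Step 1 also explains why the AL system does not notice the loss. Apart from collapsed rounds, the forgotten input is never the most uncertain one.

## 6 Conclusions

We proved that uncertainty sampling makes deep ReLU networks inconsistent in settings where random sampling is consistent. The cause is the effect that Penzel et al. saw in the merging of two class means: on overlapping classes, the labeled set loses its signal. Depth turns this loss into a collapse, and the AL system then collects just enough random examples to stay at the critical weight decay. Larger pools can trigger the collapse, and larger seed sets only delay it.

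The results have limits. The three theorems are asymptotic. They concern global minimizers, two classes, unpenalized biases, and networks without normalization layers or skip connections. Only Proposition 1 covers local minimizers and depth two. Theorem 2 leaves open the schedules for which $\Lambda_t$ grows no faster than $t^{1/L}$. We did not run experiments, so we do not know how much of the gap seen on benchmarks this mechanism explains. The proofs suggest testing weight decay that is scaled with the information in the labeled set instead of its size.
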